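\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{tabularx}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Gab}{\mathrm{Gab}}
\newcommand{\GabDec}{\mathsf{GabDec}_1}
\newcommand{\ROne}{\mathsf{RankOne}}

\begin{document}

\title{A Short Proof That Maximum-Likelihood Decoding of One-Dimensional
Gabidulin Codes Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of NP-hardness for Gabidulin decoding}
\institute{}
\maketitle

\begin{abstract}
Let $q$ be a fixed prime power. Gaborit recently showed that it is NP-complete
to decide whether a word of $\F_{q^m}^n$ is within rank distance $n-2$ of a
given one-dimensional Gabidulin code. We give a simpler proof of this theorem,
including its size bounds. The received word is just the generator of the code
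raised coordinatewise to the power $|E|$, for a subfield $E$. Decoding then asks
for two $\F_q$-independent elements of the support whose ratio lies in $E$. We
embed matrices into the field through a Sidon space, so that such pairs are
exactly the independent pairs of rank-one matrices with the same column space.
Satisfiability reduces directly to finding such a pair. The reduction is
deterministic and sends a 3-SAT formula with $c\ge1$ clauses to an instance with
$m=3N$ and $n\le N$, where $N=(6c+1)^2$. It also gives NP-completeness at radius
$n-r$ for every fixed $r\ge2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

Gabidulin codes \cite{Del78,Gab85} play in the rank metric the part that
Reed--Solomon codes play in the Hamming metric. Both families have efficient
decoders below half the minimum distance. For Reed--Solomon codes, Guruswami and
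Vardy \cite{GV05} showed that finding a nearest codeword to an arbitrary word is
NP-hard. In the rank metric, hardness was first obtained for general codes: for
spaces of matrices by Buss, Frandsen and Shallit \cite{BFS99}, and for
$\F_{q^m}$-linear codes, under randomized reductions, by Gaborit and Z\'emor
\cite{GZ16}.

Gaborit \cite{Gab26} settled the case of Gabidulin codes. Over every fixed
$\F_q$, he proved NP-completeness in dimension one and at radius $n-2$, which is
the largest radius where the answer can be negative. His reduction passes from
3-SAT to homogeneous quadratic systems, then to a new problem called Twisted
Square Membership, and then to decoding. Gandikota, Jha and Venkitesh
\cite{GJV26} have since studied the hardness of minimum distance and syndrome
decoding for rank-metric codes at every rate; we have seen only an excerpt of
that work. Gaborit's proof is the only earlier proof of his theorem that we
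know, and our aim is to give a simpler one.

\subsection{The idea of the method}

Let $g$ generate the code, and let $G$ be the $\F_q$-span of its coordinates.

\emph{First, one Frobenius map tests ratios.} Take a subfield $E$ and the
received word $y=(g_j^{|E|})_j$. This word is within distance $n-2$ of the code
exactly when two $\F_q$-independent elements of $G$ have their ratio in $E$.

\emph{Second, a Sidon space turns this test into a rank-one test.} A subspace
$V\subset E$ is a Sidon space if multiplication by any $\rho\in E\setminus\F_q$
keeps at most one line of $V$ inside $V$. We arrange that the elements of $G$
have all their coordinates over $E$ in $V$. If $x$ and $\rho x$ both belong to
$G$, then all the coordinates of $x$ lie on that one line. In other words $x$,
read as a matrix, has rank one.

\emph{Third, rank-one matrices express satisfiability.} Linear conditions on a
symmetric matrix of rank one can force its diagonal to select one literal in
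each clause, without contradiction.

\subsection{Contributions and organization}

Theorem~\ref{thm:main} is Gaborit's theorem, for every fixed $q$, with a
deterministic reduction and all the size bounds in his statement.
Table~\ref{tab:compare} compares the two proofs. Ours needs no system of
exponents, no trace duality, no twisted squares and no coprimality conditions on
the degrees. It also extends to smaller radii (Corollary~\ref{cor:radius}),
which answers part of a question asked in \cite{Gab26}.

\begin{table}[ht]
\centering\small
\caption{The two reductions.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}l@{\quad}X@{\quad}X@{}}
\toprule
 & In \cite{Gab26} & Here\\
\midrule
intermediate problems & quadratic systems; Twisted Square Membership
 & rank-one matrix in a subspace\\
encoding in the field & interleaved base-$q$ exponents; trace duality
 & matrix entries used as coordinates\\
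received word & $a+\tau b\mapsto a^{q^2}+\tau b^q$ & $z\mapsto z^{|E|}$\\
soundness & two projections of a solution plane, then a twisted-square relation
 & the Sidon property\\
degree conditions used & $N$ prime to $2$ and to $3$ & a tower of subfields\\
\bottomrule
\end{tabularx}
\end{table}

Several ingredients are borrowed, although we prove them here.
\begin{itemize}
\item From \cite{Gab26} we keep the view of decoding as a search for a plane on
which a linear map acts as a scalar. That paper also uses a support with two
summands, and a cubic extension to compare coefficients.
\item Sidon spaces were introduced by Bachoc, Serra and Z\'emor \cite{BSZ17}.
The one in Lemma~\ref{lem:sidon}, with its proof, is due to Roth, Raviv and Tamo
\cite{RRT18}.
\item The ratio condition says that $G$ is not scattered with respect to $E$, in
the sense of Blokhuis and Lavrauw \cite{BL00}. Sheekey \cite{She16} linked
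scattered spaces to rank-metric codes, and Raviv and Wachter-Zeh \cite{RWZ16}
used subfields to find words close to many Gabidulin codewords.
\item The hardness of finding a rank-one matrix in a subspace is known; see
\cite{BILPS19,GRT26}. Our proof of it applies the usual linearization
$M=aa^\top$ to Karp's graph on the occurrences of literals \cite{Kar72}.
\end{itemize}
What we add is the reduction from the rank-one problem to Gabidulin decoding,
namely Lemma~\ref{lem:shape} and Proposition~\ref{prop:gab}.

\emph{Organization.} Definitions and two preliminary lemmas are in
Section~\ref{sec:prelim}. The theorem is stated in Section~\ref{sec:overview}
and proved in Sections~\ref{sec:sat} and~\ref{sec:gab}. Section~\ref{sec:cons}
lowers the radius, and Section~\ref{sec:disc} describes the limits of the
method.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Background: known problems}

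The prime power $q$ is a constant. Subspaces, dimensions and linear independence
are over $\F_q$ unless another field is named. A field $\F_{q^m}$ is specified
by an irreducible polynomial of degree $m$ over $\F_q$. The rank $\rk(y)$ of
$y\in\F_{q^m}^n$ is the dimension of the span of its coordinates. A vector $g$
of rank $n$ defines the Gabidulin code
$\Gab(g,1)=\{\lambda g:\lambda\in\F_{q^m}\}$, and the span of the coordinates of
$g$ is called its \emph{support}.

\begin{definition}[$\GabDec$]
The input is a field $\F_{q^m}$ and two vectors $g,y\in\F_{q^m}^n$, where $g$
has rank $n$. The question is whether
$\min_{\lambda\in\F_{q^m}}\rk(y-\lambda g)\le n-2$.
\end{definition}

\begin{definition}[$\ROne$]
The input is a basis of a subspace $\mathcal S\subset\F_q^{\ell\times\ell}$. The
question is whether $\mathcal S$ contains a matrix of rank one.
\end{definition}

Beyond elementary facts on finite fields, we use two results without proof, as
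does \cite{Gab26}. The first is the NP-completeness of 3-SAT, the satisfiability
problem for conjunctions of clauses of three literals \cite{Kar72}. The second
is Shoup's theorem \cite{Sho90}: for fixed $q$, an irreducible polynomial of any
given degree $m$ over $\F_q$ can be found deterministically in time polynomial
in $m$.

\subsection{Preliminaries: Frobenius words and a Sidon space}

The first lemma gives the distance from our received word to the code.

\begin{lemma}[distance of a Frobenius word]\label{lem:frob}
Let $\F_q\subset E\subset K$ be finite fields and $Q=|E|$. Let
$g=(g_1,\dots,g_n)$ be a basis of a non-zero subspace $G\subset K$, and let
$y=(g_1^Q,\dots,g_n^Q)$. Then
\[
\min_{\lambda\in K}\rk(y-\lambda g)=n-\max_{x\in G\setminus\{0\}}\dim(G\cap xE).
\]
\end{lemma}

\begin{proof}
The coordinates of $y-\lambda g$ span the image of $G$ under the linear map
$z\mapsto z^Q-\lambda z$. Hence $\rk(y-\lambda g)=n-\dim L_\lambda$, where
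$L_\lambda=\{z\in G:z^Q=\lambda z\}$. A non-zero $x\in G$ belongs to $L_\lambda$
exactly when $\lambda=x^{Q-1}$, and in that case
$L_\lambda=\{z\in G:(z/x)^Q=z/x\}=G\cap xE$. \qed
\end{proof}

The second lemma provides a Sidon space in any cubic extension.

\begin{lemma}[Roth, Raviv and Tamo \cite{RRT18}]\label{lem:sidon}
Let $F=\F_{q^p}\subset E=\F_{q^{3p}}$ and $\gamma\in E\setminus F$. Then
$V=\{u+\gamma u^q:u\in F\}$ is a subspace of dimension $p$, and
\[
\dim\{z\in V:\rho z\in V\}\le1\qquad\text{for every }\rho\in E\setminus\F_q.
\]
\end{lemma}

\begin{proof}
The element $\gamma$ has degree $3$ over $F$. In particular the linear map
$\theta(u)=u+\gamma u^q$ is injective on $F$, so $\dim V=p$. Suppose that
$\rho\,\theta(u)=\theta(u')$ and $\rho\,\theta(w)=\theta(w')$, with
$u,u',w,w'\in F^*$. Then $\theta(u)\theta(w')=\theta(w)\theta(u')$. Since
$1,\gamma,\gamma^2$ are independent over $F$, this gives
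\[
(u+u^qT)(w'+{w'}^qT)=(w+w^qT)(u'+{u'}^qT)\qquad\text{in }F[T].
\]
The root $-u^{1-q}$ of the left side is a root of the right side. So $u^{q-1}$
equals $w^{q-1}$ or ${u'}^{q-1}$, that is, $w\in\F_qu$ or $u'\in\F_qu$. The
second case would give $\rho\in\F_q$. Hence $\theta(w)\in\F_q\,\theta(u)$. \qed
\end{proof}

\section{Main result and overview of the reduction}\label{sec:overview}

\begin{theorem}\label{thm:main}
Let $q$ be any fixed prime power. Then $\GabDec$ is NP-complete. There is a
deterministic polynomial-time reduction from 3-SAT whose output, for a formula
with $v$ variables and $c$ clauses, satisfies
\[
m=3N,\qquad n\le N,\qquad N\equiv1\pmod 6,\qquad N\le49d^2,
\]
where $d=1+v+c$.
\end{theorem}

These conditions imply those of \cite[Theorem~1]{Gab26}, which are $m=3N$,
$n\le N+d$, $N\equiv\pm1\pmod6$ and $N=O(qd^2)$. The reduction has two steps:
\[
\textsf{3-SAT}\ \xrightarrow{\ \S\ref{sec:sat}\ }\ \ROne\
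\xrightarrow{\ \S\ref{sec:gab}\ }\ \GabDec .
\]
In the first step, a choice of one true literal per clause, with indicator
vector $a$, becomes the matrix $aa^\top$. In the second step we append an
unconstrained column to the matrices and embed them in a field. The matrices
$(aa^\top\mid0)$ and $(0\mid a)$ then become two elements of the support with
ratio in $E$.

\section{From $\textsf{3-SAT}$ to $\ROne$}\label{sec:sat}

Consider a formula with $c\ge1$ clauses. Number its $\ell=3c$ occurrences of
literals from $1$ to $\ell$, and regard each clause as a set of three such
positions. Two distinct positions \emph{conflict} if they lie in the same clause
or carry opposite literals. Let $\mathcal S$ be the space of symmetric matrices
$M\in\F_q^{\ell\times\ell}$ such that
\begin{enumerate}
\item[(a)] $M_{ij}=0$ whenever $i$ and $j$ conflict;
\item[(b)] the sum $\sum_{i\in C}M_{ii}$ has the same value for all clauses $C$.
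\end{enumerate}
These conditions are homogeneous and linear, so Gaussian elimination yields a
basis of $\mathcal S$.

\begin{proposition}\label{prop:sat}
The space $\mathcal S$ contains a matrix of rank one if and only if the formula
is satisfiable.
\end{proposition}

\begin{proof}
Given a satisfying assignment, choose in each clause one position whose literal
is true. Let $a\in\{0,1\}^\ell$ be the indicator vector of these positions. No
two of them conflict, so $aa^\top$ satisfies (a). All its sums in (b) equal $1$.

Conversely, let $M\in\mathcal S$ have rank one, and put $I=\{i:M_{ii}\ne0\}$.
Since $M$ is symmetric of rank one, $M_{ii}M_{jj}=M_{ij}^2$ for all $i,j$. This
identity shows that $I$ is non-empty, because $M\neq0$. With (a), it also shows
that no two positions of $I$ conflict. Each sum in (b) thus has at most one
non-zero term, and is non-zero exactly when its clause meets $I$. Some clause
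meets $I$, so by (b) all of them do. No two literals at positions of $I$ are
opposite, so some assignment makes them all true, and it satisfies the formula.
\qed
\end{proof}

\section{From $\ROne$ to $\GabDec$}\label{sec:gab}

We now start from any subspace $\mathcal S\subset\F_q^{\ell\times\ell}$ and any
integer $p>\ell$.

\subsection{The field $K$}

We work in the tower
\[
F=\F_{q^p}\ \subset\ E=\F_{q^{3p}}\ \subset\ K=\F_{q^{3p^2}}=\F_q(\beta).
\]
Since $K=E(\beta)$ has degree $p$ over $E$, the powers
$1,\beta,\dots,\beta^{p-1}$ are independent over $E$. Let
$\omega_1,\dots,\omega_p$ be a basis of the space $V\subset E$ of
Lemma~\ref{lem:sidon}. For each $t\le p$, the linear map
\[
\phi:\F_q^{\ell\times t}\longrightarrow K,\qquad
\phi(A)=\sum_{i=1}^{\ell}\beta^{i-1}\sum_{j=1}^{t}A_{ij}\,\omega_j
\]
is therefore injective.

\subsection{The code and the received word}

Take $t=\ell+1$ and append a free column to the matrices of $\mathcal S$:
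\[
\mathcal A=\{(M\mid w):M\in\mathcal S,\ w\in\F_q^\ell\},\qquad
G=\phi(\mathcal A).
\]
Let $g\in K^n$ be a basis of $G$, so that $n=\dim\mathcal S+\ell$. The code is
$\Gab(g,1)$, and the received word is
\[
y=(g_1^Q,\dots,g_n^Q),\qquad Q=|E|=q^{3p}.
\]

\subsection{The shape of solution planes}

In view of Lemma~\ref{lem:frob}, we need to know when two values of $\phi$ have
their ratio in $E$.

\begin{lemma}\label{lem:shape}
Let $t\le p$, and let $A,A'\in\F_q^{\ell\times t}$ be linearly independent. Then
$\phi(A')/\phi(A)\in E$ if and only if $A=ab^\top$ and $A'=a{b'}^\top$ for some
$a\in\F_q^\ell$ and $b,b'\in\F_q^t$.
\end{lemma}

\begin{proof}
We have
$\phi(ab^\top)=\bigl(\sum_ia_i\beta^{i-1}\bigr)\bigl(\sum_jb_j\omega_j\bigr)$,
and the second factor lies in $E$. This proves the ``if'' part.

Conversely, let $\phi(A')=\rho\,\phi(A)$ with $\rho\in E$. Then
$\rho\notin\F_q$, because $\phi$ is injective and $A,A'$ are independent. Put
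$z_i=\sum_jA_{ij}\omega_j$ and $z'_i=\sum_jA'_{ij}\omega_j$; these are elements
of $V$. Comparing the coefficients of $\beta^{i-1}$ gives $z'_i=\rho z_i$. So
every $z_i$ belongs to $\{z\in V:\rho z\in V\}$. By Lemma~\ref{lem:sidon}, this
space is spanned by a single element $z$. Thus $z_i=a_iz$ and $z'_i=a_i\rho z$
with $a_i\in\F_q$. The rows of $A$ and $A'$ are therefore $a_ib^\top$ and
$a_i{b'}^\top$, where $b$ and $b'$ list the coefficients of
$\omega_1,\dots,\omega_t$ in $z$ and in $\rho z$. \qed
\end{proof}

\begin{proposition}\label{prop:gab}
The pair $(g,y)$ is a yes-instance of $\GabDec$ if and only if $\mathcal S$
contains a matrix of rank one.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:frob}, $(g,y)$ is a yes-instance exactly when $G$ contains two
independent elements with ratio in $E$. By Lemma~\ref{lem:shape}, this happens
exactly when $\mathcal A$ contains two independent matrices of the form
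$ab^\top$ and $a{b'}^\top$.

If $M\in\mathcal S$ has rank one and $a$ spans its column space, then $(M\mid0)$
and $(0\mid a)$ form such a pair. Conversely, in any such pair $a\ne0$ and the
vectors $b,b'\in\F_q^{\ell+1}$ are independent. One of them, say $b$, thus has a
non-zero entry among its first $\ell$. Deleting the last column of $ab^\top$
leaves a matrix of rank one in $\mathcal S$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Membership in NP.} One guesses $\lambda$ and computes $\rk(y-\lambda g)$
by linear algebra over $\F_q$.

\emph{NP-hardness and sizes.} A formula without clauses is first replaced by a
fixed satisfiable formula with one clause. Apply Sections~\ref{sec:sat}
and~\ref{sec:gab} with $\ell=3c$ and $p=6c+1$. By Propositions~\ref{prop:sat}
and~\ref{prop:gab}, the formula is satisfiable if and only if $(g,y)$ is a
yes-instance. Put $N=p^2$. Then $m=3N$, $N\equiv1\pmod6$ and
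$3\le n\le\ell(\ell+1)\le N$. In all cases $p\le7d$, so $N\le49d^2$.

\emph{Polynomial time.} Shoup's theorem gives an irreducible polynomial $P$ of
degree $m$. Let $K=\F_q[X]/(P)$ and let $\beta$ be the class of $X$. Compute the
$m\times m$ matrix of the linear map $\sigma:z\mapsto z^q$ on $K$. The subfields
$F$ and $E$ are the kernels of $\sigma^p-\mathrm{id}$ and
$\sigma^{3p}-\mathrm{id}$, so linear algebra gives bases for them. Take for
$\gamma$ a basis vector of $E$ outside $F$, and put $\omega_j=u_j+\gamma u_j^q$,
where $(u_j)$ is the basis of $F$. Finally, $g$ is the image under $\phi$ of a
basis of $\mathcal A$, and $y_j=\sigma^{3p}(g_j)$. Each step is deterministic
and takes time polynomial in $m$. \qed
\end{proof}

\begin{remark}
Every $p>\ell$ gives a correct reduction. The value $6c+1$ serves only to
reproduce the congruence in the statement of \cite{Gab26}. The construction also
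works with any prescribed irreducible polynomial $P$ of degree $m$.
\end{remark}

\section{Consequences}\label{sec:cons}

A nearest codeword to $y$ decides $\GabDec$, so maximum-likelihood decoding of
one-dimensional Gabidulin codes is NP-hard. The corollaries drawn in
\cite{Gab26} for rank syndrome decoding and rank minimum distance use only the
statement of the theorem, and follow as they do there. The present proof gives
one more consequence, obtained by appending several free columns.

\begin{corollary}\label{cor:radius}
Fix a prime power $q$. Deciding whether a word is within rank distance $n-r$ of
a given code $\Gab(g,1)$ is NP-complete for every fixed $r\ge2$. For every fixed
$\varepsilon\in(0,1)$, it is also NP-complete when $r$ is part of the input and
is required to satisfy $n^{1-\varepsilon}\le r\le n$.
\end{corollary}

\begin{proof}
Membership in NP is as before. Take $\mathcal S$ from Section~\ref{sec:sat}, let
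$t=p=\ell+r-1$, and build $g$ and $y$ as in Section~\ref{sec:gab} from
\[
\mathcal A=\{(M\mid B):M\in\mathcal S,\ B\in\F_q^{\ell\times(r-1)}\}.
\]
By Lemma~\ref{lem:frob}, the distance is at most $n-r$ exactly when $\mathcal A$
contains independent matrices $A_1,\dots,A_r$ with $\phi(A_k)/\phi(A_1)\in E$
for all $k$. By Lemma~\ref{lem:shape}, the last condition says that all the
$A_k$ have the same one-dimensional column space, that is, $A_k=ab_k^\top$ with
a common vector $a$.

Suppose that $M\in\mathcal S$ has rank one and column space $\F_qa$. Then
$(M\mid0)$, together with the $r-1$ matrices having $a$ in one free column and
zeros elsewhere, is such a family. Conversely, $r$ independent vectors $b_k$
cannot all be supported on the last $r-1$ coordinates. So the left block of some
$A_k$ is a matrix of rank one in $\mathcal S$.

The construction takes time polynomial in $\ell+r$, and
Proposition~\ref{prop:sat} gives the first claim. For the second, take
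$r=\ell^{\lceil2/\varepsilon\rceil}$. Since $\ell\ge3$, the length
$n=\dim\mathcal S+\ell(r-1)$ satisfies
$r\le n\le\ell^2r\le r^{1+\varepsilon}$. Hence
$r\ge n^{1/(1+\varepsilon)}\ge n^{1-\varepsilon}$. \qed
\end{proof}

\section{Discussion and open questions}\label{sec:disc}

\paragraph{Smaller radii.} The instances of Corollary~\ref{cor:radius} have
$r/n\le2/\ell$, which tends to zero as the formula grows. The argument therefore
does not reach radius $(1-\delta)n$ for a constant $\delta>0$.

\paragraph{Square codes.} All our supports lie in
$V\oplus\beta V\oplus\dots\oplus\beta^{p-1}V$, which has dimension $m/3$. We
have not tried to minimize $m/n$, and in Theorem~\ref{thm:main} this ratio is
larger than the value close to $3$ obtained in \cite{Gab26}. The case $m=n$,
raised there, is not covered.

\paragraph{Higher dimensions.} Lemma~\ref{lem:frob} relies on the fact that
$z^Q-\lambda z$ is a binomial. For a Gabidulin code of dimension $k\ge2$, one
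would have to control the roots of $z^Q-\sum_{i<k}\lambda_iz^{q^i}$ in the
support. We leave this question open.

\section{Conclusion}

A Sidon space embeds any space of matrices into a finite field in such a way
that independent elements with ratio in a given subfield come only from matrices
of rank one. Decoding a Frobenius image of the generator at radius $n-2$ detects
these ratios. This is enough to prove Gaborit's theorem for every fixed $q$, and
to extend it to radius $n-r$ for every fixed $r\ge2$.

\end{document}
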